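# Limit Laws of Local Linear M-Estimators with Missing Responses and a Rough or Vanishing Selection Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete-case, weighted, and estimated weighted local linear M-estimators are known to share one normal limit when responses are missing at random and the selection probability $p$ is smooth and positive. We study them without these two assumptions, keeping a positive design density and allowing nonsmooth losses. At an interior point, for $p>0$ almost everywhere, the common limit (normalized by a local mean of $p$) holds for all admissible bandwidths and regression functions if and only if the product of the local means of $p$ and $1/p$ tends to one. We then treat zeros of $p$ of order $\gamma$. For $\gamma>1$ and a locally convergent score distribution, true weights give a stable limit. At an interior zero, estimated weights restore normality and the complete-case rate. At an endpoint, under further regularity conditions and for power bandwidths, estimated weights cause inconsistency when $\gamma>1$ and can give a Cauchy limit when $\gamma=1$.

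## 1. Introduction

Local linear fitting is a standard way to estimate a regression curve, partly because its bias has the same order at the ends of the design as in the interior [1]. Replacing squared error by a robust loss gives local M-estimators. Their large-sample theory is well developed for both smooth and nonsmooth losses [2–4].

When some responses are missing, the data come from independent and identically distributed triples

$$(X_i,Y_i,\delta_i),\qquad i=1,\dots,n,\tag{1}$$

where $Y_i$ is recorded only if $\delta_i=1$. We assume that responses are missing at random:

$$P(\delta=1\mid X,Y)=p(X).\tag{2}$$

Smoothing in this setting was studied by Chu and Cheng [5], and robust methods by Boente et al. [6] and Bravo [7]. Luo, Zhang, and Xu [8] considered local linear M-estimators with weights $\delta_i$, $\delta_i/p(X_i)$, and $\delta_i/\hat p(X_i)$, where $\hat p$ is a local linear fit. Their main result, Theorem 2 of [8], gives the three estimators the same normal limit. It requires $p(x)>0$, a bounded $p''$, a Lipschitz design density, and a differentiable score.

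Two lines of work concern small values of $p$. First, the complete cases form a sample with a degenerate design. Limit theory and optimal rates for such designs are due to Hengartner and Linton [9], Hall et al. [10], and Gaïffas [11], and Dorn [12] gives local polynomial rates under weak overlap. Second, inverse probability weighted means converge slowly under weak overlap [13]. Ma and Wang [14] describe their normal and stable limits. They also show that, when the variance is infinite, fitting a parametric model for $p$ does not change the limit. To our knowledge, these works do not give the behavior of a smoother with nonparametrically estimated weights at a zero of $p$.

This paper extends the theorem of [8] in three ways.

- Theorem 1 gives a necessary and sufficient condition on $p$ for the common limit to hold at an interior point, for all admissible bandwidths and regression functions. It assumes only that $p$ is measurable and positive almost everywhere.
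- Theorem 2 gives limit laws at a zero of $p$ of order $\gamma$. At an interior zero with $\gamma>1$, estimating the weights improves the rate by a power of $n$. In the regular setting of Hirano et al. [15], the gain from estimated weights is a constant factor.
- Theorem 3 treats estimated weights at an endpoint, under extra regularity conditions and for power bandwidths. The estimator is inconsistent if $\gamma>1$. If $\gamma=1$, its limit can be normal or Cauchy, depending on the bandwidth and the curvature of $p$.

The complete-case and true-weight parts of Theorem 2 are M-estimation counterparts of [9, 10] and [14]. The main new results are the characterization and the laws for estimated weights. It is well known that local linear probability estimates can be negative [16] and that averages of reciprocals can have Cauchy limits [17]. The difficulty in Theorem 3 is that the pole of $1/\hat p$ is located by the same observations that are being weighted.

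Section 2 defines the estimators and Section 3 states the results. Section 4 compares the estimators. Section 5 contains the proofs.

## 2. Model and Estimators

### 2.1. The Model

Let $X$ be real with density $f$, and let

$$Y_i=m(X_i)+\varepsilon_i.\tag{3}$$

Fix a point $x$, a kernel $K$, and a bandwidth $h=h_n\to0$. Put $u_i=(X_i-x)/h$ and $z_i=(1,u_i)^T$. The loss $\rho$ is a primitive of a right-continuous score $\psi$ of locally bounded variation. Given weights $\chi_i$, the local criterion is

$$\sum_i\chi_iK(u_i)\,\rho\big(Y_i-a-b(X_i-x)\big).\tag{4}$$

We call $(a,b)$ a *solution* if

$$\sum_i\chi_iK(u_i)z_is_i=0\tag{5}$$

for some numbers $s_i$ lying between the left and right limits of $\psi$ at $Y_i-a-b(X_i-x)$. For continuous $\psi$ these are the usual estimating equations. By the sum rule for generalized gradients, every local minimizer of (4) is a solution, whatever the signs of the weights.

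### 2.2. The Complete-Case Estimator

The choice $\chi_i=\delta_i$ gives the intercept $\hat m_{cc}(x)$.

### 2.3. The Weighted Estimator

The choice $\chi_i=\delta_i/p(X_i)$ gives $\hat m_{cp}(x)$.

### 2.4. The Estimated Weighted Estimator

Let $k_l(v)=v^lK(v)$. As in [8], estimate $p$ by the local linear smoother with the same kernel and bandwidth:

$$\hat p(t)=\frac{a_2d_0-a_1d_1}{a_0a_2-a_1^2},\qquad a_l=\sum_jk_l\Big(\frac{X_j-t}{h}\Big),\quad d_l=\sum_j\delta_jk_l\Big(\frac{X_j-t}{h}\Big).\tag{6}$$

The choice $\chi_i=\delta_i/\hat p(X_i)$ gives $\hat m^*(x)$. Undefined weights are set to zero.

## 3. Main Results

We assume the following conditions throughout.

**(C1)** $m(x+t)=m(x)+m'(x)t+\frac12m''(x)t^2+o(t^2)$.

**(C2)** For some $f_0>0$, one of two cases holds.

- The point $x$ is *interior*: $f(x+t)\to f_0$ as $t\to0$. We then put $D=[-1,1]$.
- The point $x$ is an *endpoint*: $f=0$ to the left of $x$, and $f(x+t)\to f_0$ as $t\downarrow0$. We then put $D=[0,1]$ and read all local conditions from the right.

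**(C3)** $K$ is a probability density that is continuous on $[-1,1]$, positive on $(-1,1)$, and zero outside $[-1,1]$, with $\int uK(u)\,du=0$.

**(C4)** The function $\lambda_t(s)=E[\psi(\varepsilon+s)\mid X=t]$ satisfies $\lambda_t(0)=0$ for $t$ near $x$, and $\lambda_t(s)/s\to A>0$ as $(t,s)\to(x,0)$. If $\psi$ has jumps, the conditional laws of $\varepsilon$ have no atoms.

**(C5)** $E[\psi^2(\varepsilon)\mid X=t]\to\tau^2>0$ as $t\to x$, and $\psi^2(\varepsilon)$ is uniformly integrable under these conditional laws. If $\mathrm{TV}_s(v)$ denotes the variation of $\psi$ on $[v-s,v+s]$, then $E[\mathrm{TV}_s(\varepsilon)^2\mid X=t]\to0$ as $(t,s)\to(x,0)$.

The last requirement replaces differentiability of the score. Conditions (C4) and (C5) hold for every Lipschitz score that meets the conditions of [8]. They also hold for a quantile loss, when $m$ is that conditional quantile and the conditional error density is jointly continuous and positive at $(x,0)$. We write $\sigma^2=\tau^2/A^2$.

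Put $\theta=(\theta_1,\theta_2)^T=\big(a-m(x),\,h(b-m'(x))\big)^T$. A *consistent version* of an estimator is a sequence that solves (5) with probability tending to one and has $\theta\to0$ in probability. Let $\varrho_n=0$ if $m$ is affine near $x$, and $\varrho_n=h^2$ otherwise.

An estimator *has the limit* $(r_n,B,Z)$ if a consistent version exists and every consistent version satisfies

$$\hat m(x)-m(x)=\tfrac12m''(x)Bh^2+o_p(\varrho_n)+Z_n/r_n,\qquad Z_n\xrightarrow{\mathcal L}Z.\tag{7}$$

Whenever (7) is asserted below with a convex loss and nonnegative weights, it holds for every sequence of minimizers; see Lemma 6.

For the first theorem, define the local mean

$$\langle\varphi\rangle_h=\frac{\int K^2(u)\varphi(x+hu)\,du}{\int K^2}.$$

**Theorem 1.** *Let $x$ be interior and let $p>0$ almost everywhere near $x$. Put $N=nhf_0\langle p\rangle_h$. Call a bandwidth sequence admissible if $h\to0$ and $N\to\infty$, and call*

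$$\Big(\sqrt N,\ \int u^2K,\ \mathcal N\big(0,\sigma^2\textstyle\int K^2\big)\Big)$$

*the classical limit.*

*(i) All three estimators have the classical limit, for every admissible sequence and every $m$ satisfying (C1), if and only if*

$$\langle p\rangle_h\,\langle1/p\rangle_h\to1\qquad(h\to0).\tag{8}$$

*(ii) For $\hat m_{cc}$ and $\hat m^*$, the following weaker condition suffices:*

$$\frac1{\langle p\rangle_h}\int_0^vp(x+hu)\,du\to v\qquad(h\to0,\ |v|\le2).\tag{9}$$

If $p$ is continuous and positive at $x$, then (8) holds and we recover the limit in [8]. Condition (8) also allows zeros such as $p(x+t)=1/\log(1/|t|)$. The product in (8) is a local form of Muckenhoupt's $A_2$ characteristic [18]. By Lebesgue's differentiation theorem, (9) holds at almost every $x$ with $p(x)>0$, even if $1/p$ is nowhere locally integrable.

We now suppose that, for some $c,\gamma>0$,

$$p(x+t)=c|t|^\gamma(1+o(1)),\qquad N=cf_0nh^{1+\gamma}\to\infty.\tag{10}$$

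The condition on $N$ cannot be dropped. If $N$ stays bounded, the window contains no recorded response with probability bounded away from zero.

For a nonzero integrable $w\ge0$ on $D$, let $L_w$ be the affine function with $\int_DL_ww=1$ and $\int_DuL_ww=0$. Put

$$B(w)=\int_Du^2L_ww\,du,\qquad V(w)=\int_DL_w^2w^2|u|^{-\gamma}\,du,\qquad K_0=K(0)L_K(0).\tag{11}$$

Write $\mathbf G(w)$ for the limit $\big(\sqrt N,B(w),\mathcal N(0,\sigma^2V(w))\big)$. Let $|D|$ be the length of $D$, and let $2D=\{2u:u\in D\}$. With $\mu_l=\mu_l(u)=\int_{2D}k_l(v-u)\,dv$, define for $u\in D$

$$\bar q_\gamma(u)=\int_{2D}K(v-u)\Gamma_u(v)|v|^\gamma dv,\qquad\Gamma_u(v)=\frac{\mu_2-\mu_1\cdot(v-u)}{\mu_0\mu_2-\mu_1^2}.\tag{12}$$

This is the population local linear fit to $|v|^\gamma$. At an interior point $\Gamma_u\equiv1$, so $\bar q_\gamma>0$.

**Theorem 2.** *Assume (10).*

*(i) $\hat m_{cc}$ has the limit $\mathbf G(K|u|^\gamma)$.*

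*(ii) If $x$ is interior, or if $\gamma<1$, then $\hat m^*$ has the limit $\mathbf G(K|u|^\gamma/\bar q_\gamma)$.*

*(iii) If $\gamma<1$, then $\hat m_{cp}$ has the limit $\mathbf G(K)$. If $\gamma=1$, it has the limit*

$$\big(\sqrt{2N/\log N},\ B(K),\ \mathcal N(0,|D|K_0^2\sigma^2)\big).$$

*(iv) Let $\gamma>1$, and suppose that the law of $\psi(\varepsilon)$ given $X=t$ converges weakly to that of a variable $\xi$ as $t\to x$. Then $\hat m_{cp}$ has the limit $\big(N^{1/(1+\gamma)},B(K),K_0Z/A\big)$, where $Z$ is strictly stable of index $1+1/\gamma$ and*

$$\log Ee^{\mathrm isZ}=|D|\int_0^\infty E\big(e^{\mathrm is\xi y^{-\gamma}}-1\big)y^\gamma dy.\tag{13}$$

It remains to treat $\hat m^*$ at an endpoint with $\gamma\ge1$. For this we need one more condition.

**(C6)** The following all hold.

- $K$ is Lipschitz on $\mathbb R$, and $K'$ has bounded variation.
- $\varepsilon$ is independent of $X$, and $\lambda(s)=E\psi(\varepsilon+s)$ is Lipschitz near zero.
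- $f(x+t)=f_0+O(t^\alpha)$ and $p(x+t)=ct^\gamma(1+O(t^\alpha))$ for some $\alpha\in(0,1]$.
- $h\asymp n^{-\beta}$ with $0<\beta<1/(1+\gamma)$.

Let $\xi=\psi(\varepsilon)$, and let $(Z_0,Z_1)$ have characteristic function

$$Ee^{\mathrm i(sZ_0+tZ_1)}=\exp\big(-\pi E|s+t\xi|\big).\tag{14}$$

Both coordinates are nondegenerate centered Cauchy variables.

For $\gamma>1$, Lemma 8 shows that $\bar q_\gamma$ has exactly one zero $u_0\in(0,1)$, and that it is simple. In this case put

$$W(u)=\frac{K(u)u^\gamma(u-u_0)}{\bar q_\gamma(u)},\qquad W_l=\int_0^1u^lW(u)\,du,\qquad\Pi=\mathrm{p.v.}\!\int_0^1\frac{W(u)}{u-u_0}\,du.$$

**Theorem 3.** *Let $x$ be an endpoint, assume (C6), and use the estimated weights.*

*(i) If $\gamma>1$, no consistent version exists. More precisely,*

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\big(\text{some solution has }|\theta|\le\eta\big)=0.\tag{15}$$

*If $\rho$ is convex, (15) holds with $|a-m(x)|$ in place of $|\theta|$. If $\psi(v)=v$, the solution is unique with probability tending to one, and*

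$$\hat m^*(x)-m(x)\xrightarrow{\mathcal L}\frac{W_1W(u_0)Z_1}{(W_1-u_0W_0)\big(\Pi+W(u_0)Z_0\big)-W_0^2}.\tag{16}$$

*(ii) Let $\gamma=1$ and*

$$p(x+t)=ct\big(1+\kappa t+o(t)\big).\tag{17}$$

- *(a) If $\beta\ge1/4$, then $\hat m^*$ has the limit $\big(\sqrt{2N/\log N},B(K),\mathcal N(0,K_0^2\sigma^2)\big)$.*
- *(b) If $\beta<1/4$ and $\kappa<0$, it has the limit $\big(\sqrt{N/\log(1/h)},B(K),\mathcal N(0,K_0^2\sigma^2)\big)$.*
- *(c) If $\beta<1/4$ and $\kappa>0$, it has the Cauchy limit $\big(1/h,\ 0,\ \kappa|B(K)|K_0Z_1/A\big)$.*

The case $\kappa=0$, $\beta<1/4$ is not covered.

## 4. Comparison of the Estimators

Our comparison is analytic. The simulation design of [8] has constant $p$, so its complete-case and weighted criteria are proportional and cannot separate those two estimators. At a zero of $p$ they do differ. The table gives the type and order of the random error, under the hypotheses of Theorems 2 and 3.

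| Estimator | $\gamma<1$ | $\gamma=1$ | $\gamma>1$ |
|---|---|---|---|
| $\hat m_{cc}$ | normal, $N^{-1/2}$ | normal, $N^{-1/2}$ | normal, $N^{-1/2}$ |
| $\hat m_{cp}$ | normal, $N^{-1/2}$ | normal, $(\log N/N)^{1/2}$ | stable, $N^{-1/(1+\gamma)}$ |
| $\hat m^*$, interior | normal, $N^{-1/2}$ | normal, $N^{-1/2}$ | normal, $N^{-1/2}$ |
| $\hat m^*$, endpoint | normal, $N^{-1/2}$ | normal, $(\log N/N)^{1/2}$, or Cauchy, $h$ | inconsistent |

For a limit $\mathbf G(w)$, define the asymptotic mean squared error as $\frac14m''(x)^2B(w)^2h^4+\sigma^2V(w)/N$.

**Corollary 4.** *Under the hypotheses of Theorem 2, let $x$ be interior, $K$ even, and $m''(x)\ne0$.*

*(i) The best rate over bandwidths is $n^{-2/(5+\gamma)}$ for $\hat m_{cc}$ and $\hat m^*$. For $\hat m_{cp}$ it is the same if $\gamma<1$, is $(\log n/n)^{1/3}$ if $\gamma=1$, and is $n^{-2/(3+3\gamma)}$ if $\gamma>1$.*

*(ii) With the Epanechnikov kernel, the minimized asymptotic mean squared error of $\hat m_{cc}$ is strictly below that of $\hat m^*$ for every $\gamma>0$. It is also strictly below that of $\hat m_{cp}$ for $0<\gamma<1$.*

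The rate $n^{-2/(5+\gamma)}$ is the minimax rate for smoothness two and Gaussian errors at a design zero of order $\gamma$ [10, 11]. At a quadratic interior zero, estimating the weights improves the rate from $n^{-2/9}$ to $n^{-2/7}$.

The endpoint failures occur for very simple models. Take $X$ uniform on $[0,1]$, $x=0$, independent Gaussian errors, squared loss, and the Epanechnikov kernel.

- If $p(t)=t^2$, then $\hat m^*(0)$ is inconsistent for every $0<\beta<1/3$.
- If $p(t)=(t+t^2)/2$ and $h=n^{-1/6}$, its error has order $n^{-1/6}$, while that of $\hat m_{cc}(0)$ has order $n^{-1/3}$.

Both failures disappear if (6) is replaced by the local constant fit $d_0/a_0$. Indeed, Lemma 7 then holds with $1/\mu_0$ in place of $\Gamma_u$. The resulting function in (12) is positive, so the conclusion of Theorem 2(ii) holds at an endpoint for every $\gamma$.

## 5. Proofs of the Theorems

Take $x=0$. Let $\mathcal F$ be generated by all the pairs $(X_i,\delta_i)$. By (2), the errors are independent given $\mathcal F$, and $\varepsilon_i$ has the law of $\varepsilon$ given $X=X_i$. Put $\xi_i=\psi(\varepsilon_i)$ and $R_i=m(X_i)-m(0)-m'(0)X_i$. Uniformly for $u_i\in D$, we have $R_i=\frac12m''(0)h^2u_i^2+o(\varrho_n)$.

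Let $P_n=\langle p\rangle_h$ and $\gamma=0$ in Theorem 1, and let $P_n=ch^\gamma$ otherwise. Thus $N=nhf_0P_n\le nhf_0$ for large $n$. Define

$$q_n(u)=p(hu)/P_n,\qquad\hat q(u)=\hat p(hu)/P_n,\qquad g_n(u)=q_n(u)f(hu)/f_0.$$

After rescaling, (5) reads $\Psi(\theta)=0$, where

$$\Psi(\theta)=\sum_i\omega_iz_is_i,\qquad\omega_i=\frac{\delta_iK(u_i)}{NQ_i}.\tag{18}$$

Here $Q_i$ is $1$, $q_n(u_i)$, or $\hat q(u_i)$ for the three estimators, and $s_i$ lies between the one-sided limits of $\psi$ at $\varepsilon_i+R_i-\theta^Tz_i$. Bounds on $\Psi$ apply to all such choices of $s_i$. We write $\|\omega\|^2=\sum\omega_i^2$, and call an index *observed* if $\delta_i=1$ and $u_i\in D$.

Means and variances are computed from

$$E\,\frac1N\sum_i\delta_i\varphi(u_i)=\int\varphi g_n,\qquad\operatorname{Var}\frac1N\sum_i\delta_i\varphi(u_i)\le\frac1N\int\varphi^2g_n.\tag{19}$$

We also use a standard maximal inequality [19, Sections 4 and 7]. If $U_1,\dots,U_n$ are independent and $\mathcal H$ is a pointwise measurable VC-subgraph class with envelope $F$, then

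$$E\sup_{\varphi\in\mathcal H}\Big|\sum_i\big(\varphi(U_i)-E\varphi(U_i)\big)\Big|\le C\Big(\sum_iEF(U_i)^2\Big)^{1/2},\tag{20}$$

where $C$ depends only on the VC index.

The first two lemmas adapt the usual linearization of M-estimators to arbitrary signed, $\mathcal F$-measurable weights that vanish unless $u_i\in D$.

**Lemma 5.** *Let*

$$\Delta_n(\eta)=\sup_{|\theta|\le\eta}\Big|\Psi(\theta)-\sum_i\omega_iz_i\big\{\xi_i+\lambda_{X_i}(R_i-\theta^Tz_i)\big\}\Big|.$$

*Then $E[\Delta_n(\eta)\mid\mathcal F]\le e_n(\eta)\|\omega\|$, where $e_n(\eta)$ is nonrandom and tends to zero as $(n,\eta)\to(\infty,0)$.*

*Proof.* Split $\psi$ into its two monotone parts, treat the two coordinates separately, and split the indices by the sign of their coefficients. It then suffices to consider $\sum c_i(s_i-\xi_i)$ with $0\le c_i\le|\omega_i|$ and $\psi$ nondecreasing.

This sum lies between the two sums formed with the left- and right-continuous versions of $\psi$. By (C4), those sums have the same conditional mean. For either version, the functions

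$$(c,e,r,z)\mapsto c\{\psi(e+r-\theta^Tz)-\psi(e)\}$$

form a VC-subgraph class of universally bounded index [20, Lemmas 2.6.15 and 2.6.18]. An envelope is $c\,\mathrm{TV}_s(e)$ with $s=2\eta+Ch^2$. Apply (20) conditionally on $\mathcal F$, and then (C5). ∎

**Lemma 6.** *Let $w\ge0$ be nonzero and integrable on $D$. Suppose that $\sum|\omega_i|=O_p(1)$, $\|\omega\|=o_p(1)$, and $\sum\omega_iu_i^l\to\int_Du^lw$ in probability for $0\le l\le3$. Then a consistent sequence of local minimizers exists, and every consistent version satisfies*

$$\hat\theta_1=\frac1A\sum_i\omega_iL_w(u_i)\xi_i+\tfrac12m''(0)B(w)h^2+o_p(\|\omega\|+\varrho_n).\tag{21}$$

*If the criterion is convex with probability tending to one, every sequence of minimizers is consistent. If, in probability,*

$$r_n\|\omega\|=O_p(1),\qquad r_n\max_i|\omega_i|\to0,\qquad r_n^2\sum_i\omega_i^2L_w(u_i)^2\to V,\tag{22}$$

*then the estimator has the limit $(r_n,B(w),\mathcal N(0,\sigma^2V))$.*

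*Proof.* The matrix $S=\int_D(1,u)^T(1,u)w\,du$ is positive definite. For any $\eta_n\to0$, Lemma 5 and (C4) give, uniformly on $|\theta|\le\eta_n$,

$$\Psi(\theta)=\sum_i\omega_iz_i\xi_i+A\sum_i\omega_iz_iR_i-AS\theta+o_p(1)\big(\|\omega\|+\varrho_n+|\theta|\big).\tag{23}$$

The first two terms are $O_p(\|\omega\|+\varrho_n)$.

Choose $\eta_n\to0$ with $\|\omega\|+\varrho_n=o_p(\eta_n)$. With probability tending to one, $\theta^T\Psi(\theta)<0$ on the circle $|\theta|=\eta_n$. The one-sided radial derivatives of the criterion are then positive on that circle. Hence its minimum over the disc is interior. If the criterion is convex, it has no minimizer outside the disc.

For any consistent version, choose instead $\eta_n\to0$ with $P(|\hat\theta|\le\eta_n)\to1$. Then (23) gives $\hat\theta=O_p(\|\omega\|+\varrho_n)$. Substituting this back yields (21), since $L_w(u)=(1,0)S^{-1}(1,u)^T$.

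The last assertion follows from Lindeberg's theorem applied conditionally on $\mathcal F$. Its condition holds by (22) and the uniform integrability in (C5). ∎

**Lemma 7.** *Suppose that $N\to\infty$ and*

$$\int_0^vq_n(u)\,du\to\int_0^v|u|^\gamma du\qquad(v\in2D).\tag{24}$$

*(a) $\sup_D|\hat q-\bar q_\gamma|=o_p(1)$.*

*(b) $\hat m_{cc}$ has the limit $\mathbf G(K|u|^\gamma)$. If $\bar q_\gamma>0$ on $D$, then $\hat m^*$ has the limit $\mathbf G(K|u|^\gamma/\bar q_\gamma)$.*

*(c) If $\gamma<1$ and $1/q_n\to|u|^{-\gamma}$ in $L^1(D)$, then $\hat m_{cp}$ has the limit $\mathbf G(K)$.*

*Proof.* We have

$$\hat q=\Phi(M,T):=\frac{M_2T_0-M_1T_1}{M_0M_2-M_1^2},$$

where

$$M_l(u)=\frac1{nhf_0}\sum_jk_l(u_j-u),\qquad T_l(u)=\frac1N\sum_j\delta_jk_l(u_j-u).$$

Let $\hat F(v)=N^{-1}\sum_j\delta_j1\{u_j\in2D,\ u_j\le v\}$. By (19), (24), and monotonicity, $\hat F$ converges uniformly in probability to the distribution function of the measure $|v|^\gamma dv$ on $2D$.

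Each $k_l$ is a uniform limit of step functions. Therefore $T_l(u)\to\int_{2D}k_l(v-u)|v|^\gamma dv$ uniformly on $D$, and likewise $M_l\to\mu_l$. Since $\mu_0\mu_2-\mu_1^2$ is continuous and positive on $D$, (a) follows.

In (b), $\omega_i=N^{-1}\delta_i\varphi(u_i)(1+o_p(1))$ uniformly, where $\varphi=K$ or $K/\bar q_\gamma$ is continuous on $D$. The convergence of $\hat F$ verifies Lemma 6 with $w=\varphi|u|^\gamma$ and $r_n=\sqrt N$.

In (c), (19) shows that $\sum\omega_iu_i^l$ has mean tending to $\int_Du^lK$ and variance $O(1/N)$. For continuous $\varphi$, the mean of $N\sum\omega_i^2\varphi(u_i)$ tends to $\int_DK^2\varphi|u|^{-\gamma}$.

The part of this last sum with $q_n(u_i)\ge\eta$ has variance $O(N^{-1}\eta^{-3})$. The remainder has absolute mean at most $C\int_{D\cap\{q_n<\eta\}}1/q_n$, which is small with $\eta$ by uniform integrability. So the sum converges in probability. The same split gives $N\max\omega_i^2\to0$, and Lemma 6 applies. ∎

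**Lemma 8.** *Let $x$ be an endpoint. Then $\bar q_1(u)=u$. If $\gamma<1$, then $\bar q_\gamma>0$ on $[0,1]$. If $\gamma>1$, then $\bar q_\gamma(0)<0<\bar q_\gamma(1)$. In the latter case, if $K$ is as in (C6), then $\bar q_\gamma'$ is Lipschitz, $\bar q_\gamma$ has exactly one zero $u_0$, and $\bar q_\gamma'(u_0)>0$.*

*Proof.* The fit reproduces affine functions, so $\bar q_1(u)=u$. Also $\Gamma_1\equiv1$, so $\bar q_\gamma(1)>0$.

For $u<1$ we have $\mu_1=-\int_{-1}^{-u}vK(v)\,dv>0$. Hence $\Gamma_u(v)$ has the sign of $v_*-v$, where $v_*=u+\mu_2/\mu_1>0$. For $0\le s<t$, it follows that

$$v_*^{t-s}\bar q_s(u)-\bar q_t(u)=\int_0^2K(v-u)\Gamma_u(v)v^s\big(v_*^{t-s}-v^{t-s}\big)dv>0.\tag{25}$$

Taking $(s,t)=(\gamma,1)$ proves positivity for $\gamma<1$. Taking $(s,t)=(1,\gamma)$ and $u=0$ proves $\bar q_\gamma(0)<0$ for $\gamma>1$.

Now let $\gamma>1$ and let $K$ be as in (C6). Since $k_l'$ has bounded variation, its convolution with a bounded function is Lipschitz. Thus $\bar q_\gamma'$ is Lipschitz.

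Let $\phi_u$ be the least squares line for $v^\gamma$ under the weight $K(v-u)$ on $[0,2]$. Its slope $\phi_u'$ is positive, and $\bar q_\gamma(u)=\phi_u(u)$. The residual $e(v)=v^\gamma-\phi_u(v)$ is orthogonal to affine functions. Differentiate these orthogonality relations in $u$, use the test function $\Gamma_u$, and integrate by parts. This gives

$$\begin{aligned}\bar q_\gamma'(u)&=\phi_u'-\int_0^2K'(v-u)e(v)\Gamma_u(v)\,dv\\&=K(-u)e(0)\Gamma_u(0)+\gamma\bar q_{\gamma-1}(u).\end{aligned}\tag{26}$$

At a zero $u$ of $\bar q_\gamma$, we have $e(0)=u\phi_u'>0$ and $\Gamma_u(0)>0$. Moreover, (25) gives $\bar q_{\gamma-1}(u)>0$. The derivative is therefore positive at every zero, so there is exactly one. ∎

In particular, $B(K)=\bar q_2(0)<0$ at an endpoint.

**Lemma 9.** *Assume (10) with $\gamma=1$. Let $N^{-1/2}\le b_n\to0$ and $\Lambda=\log(1/b_n)$. Suppose that, uniformly over observed $i$,*

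$$Q_i=|u_i|(1+o_p(1))+O_p(b_n),\qquad1/|Q_i|=O_p(1/b_n).$$

*Then the estimator has the limit $\big(\sqrt{N/\Lambda},B(K),\mathcal N(0,|D|K_0^2\sigma^2)\big)$.*

*Proof.* Put $b_n'=b_n\Lambda^{1/4}$. There are $O_p(Nb_n'^2)$ observed indices with $|u_i|\le b_n'$, and all weights are $O_p(1/(Nb_n))$. These indices contribute $O_p(b_n\Lambda^{1/2})=o_p(1)$ to $\sum|\omega_i|$, and $O_p(\Lambda^{1/2}/N)$ to $\|\omega\|^2$.

For the other observed indices, $Q_i=|u_i|(1+o_p(1))$ uniformly. Replace $Q_i$ by $|u_i|$, sum over these indices only, and let $\varphi$ be continuous. By (19):

- $\sum\omega_i\varphi(u_i)$ has mean tending to $\int_DK\varphi$ and variance $O(\Lambda/N)=o(1)$;
- $N\sum\omega_i^2\varphi(u_i)$ has mean $\big(|D|K(0)^2\varphi(0)+o(1)\big)\Lambda$ and variance $O(1/(Nb_n'^2))=o(1)$.

Finally, $\sqrt{N/\Lambda}\max|\omega_i|=O_p(\Lambda^{-1/2})$. Apply Lemma 6. ∎

In the next two lemmas, $x$ is an endpoint and (C6) holds. Let $\|\cdot\|_L$ be the supremum norm plus the Lipschitz constant on $[0,1]$. Put $\ell=N^{-1/2}\log N$, and let $\zeta_n=n^{-\zeta}$ for a sufficiently small fixed $\zeta>0$.

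**Lemma 10.** *(a) The nonrandom function $q^\circ=\Phi(EM,ET)$ satisfies*

$$\|\hat q-q^\circ\|_L=O_p(N^{-1/2}),\qquad\|q^\circ-\bar q_\gamma\|_L=O(h^\alpha).$$

*Under (17), also $\|q^\circ-\bar q_1-\kappa h\bar q_2\|_L=o(h)$.*

*(b) Let $I\subset[0,1]$ be a nonrandom interval of length $2\ell$. Let $J=\{i:\delta_i=1,\ u_i\in I\}$, and let $\mathcal G$ be generated by $J$ and $(X_i,\delta_i)_{i\notin J}$. Given $\mathcal G$, the points $u_i$, $i\in J$, are i.i.d. with density proportional to $g_n$ on $I$. Moreover, there is a $\mathcal G$-measurable continuous function $\tilde q$ with*

$$\sup_{[0,1]}|\hat q-\tilde q|=O_p(N^{-6/5}).$$

*Proof.* (a) By (20), $\sup|\hat F-E\hat F|=O_p(N^{-1/2})$. Both $k_l$ and $k_l'$ have bounded variation, so integration by parts gives $\|T_l-ET_l\|_L=O_p(N^{-1/2})$. The same holds for $M_l$. Since $\Phi$ is smooth near the limiting values, the first bound follows.

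The second bound follows from $g_n(v)=v^\gamma+O(h^\alpha)$ and $f(hv)/f_0=1+O(h^\alpha)$ on $[0,2]$.

For the third, note that $q^\circ$ is the local linear fit to $q_n$ under the design weight $f(hv)/f_0$. It is linear in $q_n$ and reproduces the function $v$ exactly. Now use $q_n(v)=v+\kappa hv^2+o(h)$.

(b) The conditional law follows from independence of the observations. Let $F_I$ be its distribution function, and let $F_J$ be the empirical distribution function of $(u_i)_{i\in J}$.

Define $\tilde q$ by replacing each term $k_l(u_j-u)$, $j\in J$, in $M_l$ and $T_l$ by its conditional mean. Set $\tilde q=0$ if the resulting denominator vanishes somewhere. Uniformly in $u$, this changes $M_l$ and $T_l$ by at most

$$\frac{C|J|}N\int_I|F_J-F_I|.$$

This bound has conditional mean at most $C\ell|J|^{1/2}/N$. Since $E|J|\le CN\ell$, it is $O_p(N^{-1/2}\ell^{3/2})=O_p(N^{-6/5})$. ∎

Thus $\mathcal G$ determines the zero of $\hat q$ more accurately than the spacing of the nearby observations. The next lemma uses this fact.

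**Lemma 11.** *Use the estimated weights. Suppose that either $\gamma>1$, or we are in case (ii)(c) of Theorem 3, where we put $u_0=0$. Let*

$$H(u)=K(u)(u-u_0)/\bar q_\gamma(u)\quad(0\le u\le1),\qquad H(u)=0\quad(u>1).$$

*For large $n$, $q^\circ$ has a zero $u^\circ=u_0+O(\zeta_n)$. In the second case, $u^\circ\sim\kappa|B(K)|h$. Take $I=[u^\circ-\ell,u^\circ+\ell]$ in Lemma 10, and put $\nu_n=(u^\circ)^\gamma$.*

*(a) With probability tending to one, $\hat q$ has a unique zero $\hat u=u^\circ+O_p(N^{-1/2})$ in $[0,1]$. Uniformly in $i$,*

$$\omega_i(u_i-\hat u)=N^{-1}\delta_iH(u_i)\big(1+O_p(\zeta_n)\big).$$

*(b) We have $\sum_J|\omega_i|=O_p(\nu_n\log n)$, $\sum_J\omega_i^2=O_p(\nu_n^2)$, and*

$$\nu_n^{-1}\sum_{i\in J}\omega_i\,(1,\xi_i)\xrightarrow{\mathcal L}H(u_0)\,(Z_0,Z_1).$$

*(c) Uniformly over observed $i\notin J$,*

$$\omega_i=\omega_i^\circ\Big\{1+O_p(\zeta_n)+\frac{O_p(N^{-1/2})}{|u_i-u^\circ|}\Big\},\qquad\omega_i^\circ=\frac{\delta_iH(u_i)}{N(u_i-u^\circ)}.$$

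*Proof.* By Lemma 8, the function

$$d(u)=\frac{\bar q_\gamma(u)}{u-u_0}=\int_0^1\bar q_\gamma'\big(u_0+s(u-u_0)\big)\,ds$$

is positive and Lipschitz on $[0,1]$. In the second case $d\equiv1$. Hence $H=K/d$ is Lipschitz and $H(u_0)>0$.

By Lemma 10(a), $q^\circ$ is negative at $0$ and positive at $1$. The same holds for $\hat q$ with probability tending to one. In the second case this uses $h\sqrt N\asymp n^{1/2-2\beta}\to\infty$. All zeros of either function lie within $O_p(\zeta_n)$ of $u_0$. In the second case, $u^\circ+\kappa h\bar q_2(u^\circ)=o(h)$ gives $u^\circ\sim\kappa|B(K)|h$.

Integrating $\hat q'$ from a zero $\hat u$ gives, uniformly on $[0,1]$,

$$\hat q(u)=(u-\hat u)\,d(u)\big(1+O_p(\zeta_n)\big).$$

So $\hat u$ is unique. Evaluating at $u^\circ$ gives $\hat u-u^\circ=O_p(N^{-1/2})=o_p(\ell)$. This proves (c). It also proves (a) once we know that, with probability tending to one, no observed $u_i$ equals $\hat u$. That follows from the argument for (b).

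For (b), let $\tilde u$ be the smallest minimizer of $|\tilde q|$ on $[0,1]$. It is $\mathcal G$-measurable, and $\tilde u-\hat u=O_p(N^{-6/5})$. Put $\Lambda_n=N\nu_n\ell$, which tends to infinity.

Since $\ell/u^\circ=O(\zeta_n)$, we have $g_n=\nu_n(1+O(\zeta_n))$ on $I$. Therefore $|J|=2\Lambda_n(1+o_p(1))$. Given $\mathcal G$, the variables

$$y_i=N\nu_n(u_i-\tilde u),\qquad i\in J,$$

are i.i.d. with density $(1+O(\zeta_n))/(2\Lambda_n)$ on an interval $[-\Lambda^-,\Lambda^+]$, where $\Lambda^\pm/\Lambda_n\to1$ in probability.

Fix $\eta\in(0,1)$. On a $\mathcal G$-event of probability tending to one, the conditional probability that some $|y_i|\le\eta$ is at most $3\eta$. On that event, the sums of $|y_i|^{-1}$ and $y_i^{-2}$ over $|y_i|>\eta$ have conditional means at most $C\log(n/\eta)$ and $C/\eta$. Hence

$$\max_J|y_i|^{-1}=O_p(1),\qquad\sum_J|y_i|^{-1}=O_p(\log n),\qquad\sum_Jy_i^{-2}=O_p(1).$$

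The first bound gives $(u_i-\hat u)/(u_i-\tilde u)=1+O_p(N^{-1/5})$ uniformly on $J$. Consequently,

$$\omega_i=\nu_nH(u_0)y_i^{-1}\big(1+O_p(\zeta_n)\big),\qquad i\in J.$$

This proves the two bounds in (b). The $\xi_i$ are i.i.d. and independent of $\mathcal F$. The relative errors therefore change $\nu_n^{-1}\sum_J\omega_i(1,\xi_i)$ by only $O_p(\zeta_n\log n)$.

It remains to find the limit of $\sum_J(1,\xi_i)/y_i$. Put $\xi'=s+t\xi$. Since $|E(e^{\mathrm i\xi'/y}-1)|\le\min(2,E|\xi'|/|y|)$, the conditional characteristic function at $(s,t)$ is $(1+c_n/(2\Lambda_n))^{|J|}$, where

$$c_n=\int_{-\Lambda^-}^{\Lambda^+}E\big(e^{\mathrm i\xi'/y}-1\big)dy+O_p(\zeta_n\log n).$$

Replacing $\Lambda^\pm$ by $\Lambda_n$ changes the integral by at most $E|\xi'|\sum_\pm|\log(\Lambda^\pm/\Lambda_n)|=o_p(1)$. The symmetric integral is

$$-2\int_0^{\Lambda_n}E\big(1-\cos(\xi'/y)\big)\,dy\to-\pi E|\xi'|.$$

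Bounded convergence now gives the characteristic function (14). ∎

**Proof of Theorem 1.** Part (ii) is Lemma 7(b) with $\gamma=0$ and $\bar q_0=1$.

*Sufficiency in (i).* Put $q(u)=p(hu)/\langle p\rangle_h$, and let $\langle\cdot\rangle$ denote averaging against $K^2/\int K^2$. Then $\langle q\rangle=1$, and (8) gives

$$\big\langle(q-1)^2/q\big\rangle=\langle p\rangle_h\langle1/p\rangle_h-1\to0.$$

By the Cauchy–Schwarz inequality, $\langle|q-1|\rangle\to0$ and $\langle|1/q-1|\rangle\to0$.

Apply this at scale $4h$. Since $K$ is bounded below on $[-1/2,1/2]$, both $p(hu)/\langle p\rangle_{4h}$ and its reciprocal tend to $1$ in $L^1[-2,2]$. In particular, $\langle p\rangle_h/\langle p\rangle_{4h}\to1$. Thus $q_n\to1$ and $1/q_n\to1$ in $L^1[-2,2]$. So (9) holds, and Lemma 7 covers all three estimators.

*Necessity in (i).* The product in (8) is at least one. If (8) fails, there are $\eta>0$ and $t_k\downarrow0$ at which the product is at least $1+3\eta$, possibly infinite.

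Use the true weights, fix $h=t_k$, and let $n\to\infty$. The law of large numbers gives

$$\sum\omega_iu_i^l\to\int u^lK(u)\frac{f(hu)}{f_0}\,du,\qquad\max_i\omega_i\to0,$$

and

$$N\|\omega\|^2\to\langle p\rangle_h\int\frac{K^2(u)f(hu)}{f_0\,p(hu)}\,du\in(0,\infty].$$

For large $k$, the last limit is at least $(1+2\eta)\int K^2$.

Now let $h_n=t_{k(n)}$, with $k(n)\to\infty$ sufficiently slowly. This sequence is admissible, Lemma 6 applies with $w=K$, and

$$P\Big(N\|\omega\|^2\ge(1+\eta)\int K^2\Big)\to1.$$

Take $m$ affine. By (21), $\hat\theta_1/\|\omega\|=U_n+o_p(1)$, where $U_n=\sum\omega_i\xi_i/(A\|\omega\|)$, read as zero if $\omega=0$.

We have $EU_n^2\to\sigma^2$. The sequence $U_n^2$ is also uniformly integrable. To see this, use (C5) to split each $\xi_i$ into a conditionally centered bounded part and a remainder with uniformly small conditional variance. The first part contributes a variable with bounded fourth moment.

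If $\hat m_{cp}$ had the classical limit, then $\limsup E\min(U_n^2,M)\le\sigma^2/(1+\eta)$ for every $M$. By uniform integrability this contradicts $EU_n^2\to\sigma^2$. ∎

**Proof of Theorem 2.** Under (10), both $q_n(u)$ and $g_n(u)$ equal $|u|^\gamma(1+o(1))$ uniformly on $2D\setminus\{0\}$. Lemmas 7 and 8 give (i), (ii), and the case $\gamma<1$ of (iii).

For $\gamma=1$, the probability that some observed $|u_i|$ is below $\eta N^{-1/2}$ is at most $C\eta^2$. So Lemma 9 applies with $b_n=N^{-1/2}$, which completes (iii).

For (iv), the indices with $|u_i|\le\eta$ contribute a mean of at most $C\eta$ to $\sum\omega_i$. On the other indices, $N\omega_i$ is bounded. Hence (19) gives $\sum\omega_iu_i^l\to\int_Du^lK$ in probability.

Put $r=N^{1/(1+\gamma)}$ and $y_i=ru_i$. The observed $y_i$ have mean measure $|y|^\gamma(1+o(1))\,dy$ on $rD$, and

$$r\omega_i=\delta_iK(u_i)|y_i|^{-\gamma}(1+o(1)).$$

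The probability of an observed $|y_i|\le\eta$ is at most $C\eta^{1+\gamma}$. The remaining indices contribute a mean of at most $C\eta^{1-\gamma}$ to $r^2\|\omega\|^2$. Thus $r\|\omega\|=O_p(1)$, and (21) holds with $w=K$.

The summands of $r\sum\omega_iL_K(u_i)\xi_i$ are i.i.d. Its characteristic function is $(1+c_n/n)^n$, with

$$c_n=\int_{rD}E\big[e^{\mathrm is\varphi_n(y)\psi(\varepsilon)}-1\mid X=hy/r\big]\,|y|^\gamma(1+o(1))\,dy.$$

Here $\varphi_n(y)\to K_0|y|^{-\gamma}$ and $|\varphi_n(y)|\le C|y|^{-\gamma}$. The scores are conditionally centered with bounded variance. So the integrand is bounded by $C\min(|y|^\gamma,|y|^{-\gamma})$, which is integrable.

Dominated convergence gives (13) at the argument $K_0s$. Rescaling $y$ in (13) shows that $Z$ is strictly stable of index $1+1/\gamma$. ∎

**Proof of Theorem 3.** *Part (i).* Use the notation of Lemma 11, so that $W=Hu^\gamma$. By (19), with sums over observed $i\notin J$,

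$$E\sum|\omega_i^\circ|=O(\log n),\qquad E\sum\frac{|\omega_i^\circ|}{|u_i-u^\circ|}=O(1/\ell),\qquad E\sum(\omega_i^\circ)^2=O\Big(\frac1{N\ell}\Big).$$

Lemma 11(c) then gives $\sum_{i\notin J}|\omega_i-\omega_i^\circ|=o_p(1)$ and $\sum_{i\notin J}\omega_i^2=o_p(1)$. Since $W$ is Lipschitz,

$$E\sum_{i\notin J}\omega_i^\circ=\int_{[0,1]\setminus I}\frac{W(u)}{u-u^\circ}\,du+O(h^\alpha\log n)\to\Pi,$$

and the variance of this sum tends to zero. Together with Lemma 11(b), these facts give $\|\omega\|=O_p(1)$, $\sum|\omega_i|=O_p(\log n)$, and

$$\Big(\sum\omega_i,\ \sum\omega_i\xi_i\Big)\xrightarrow{\mathcal L}\big(\Pi+W(u_0)Z_0,\ W(u_0)Z_1\big).\tag{27}$$

Put $\omega_i'=\omega_i(u_i-\hat u)$. By Lemma 11(a), these weights are nonnegative with probability tending to one. Also $\|\omega'\|=o_p(1)$, and $\sum\omega_i'\varphi(u_i)\to\int_0^1\varphi W$ in probability for continuous $\varphi$.

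For $|\theta|\le\eta$, compare $\lambda(R_i-\theta^Tz_i)$ with $\lambda(-\theta_1-\theta_2\hat u)$. Since $\lambda$ is Lipschitz near zero and $\lambda(0)=0$,

$$\Big|\sum\omega_i\lambda(R_i-\theta^Tz_i)\Big|\le C\eta\Big(\Big|\sum\omega_i\Big|+\sum|\omega_i'|\Big)+Ch^2\sum|\omega_i|.$$

A solution with $|\theta|\le\eta$ therefore forces

$$\Big|\sum\omega_i\xi_i\Big|\le\Delta_n(\eta)+\eta\,O_p(1)+o_p(1).$$

By Lemma 5, the right side tends to zero in probability as $n\to\infty$ and then $\eta\downarrow0$. By (27), the limit law of the left side has no atom at zero. This proves (15).

Now let $\rho$ be convex. Every solution satisfies $\sum\omega_i's_i=0$, which is a linear combination of its two equations. Fix a small $\eta'>0$. If $|\theta_1|\le\eta$ and $\theta_2>\eta'$, then with probability tending to one, monotonicity of $\psi$ gives

$$\sum\omega_i's_i\le\sum\omega_i'\psi(\varepsilon_i+2\eta-\eta'u_i)=\int_0^1\lambda(2\eta-\eta'u)W(u)\,du+o_p(1).$$

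The integral is negative when $\eta$ is small enough. The case $\theta_2<-\eta'$ is symmetric. So for small $\eta$, with probability tending to one, every solution with $|\theta_1|\le\eta$ has $|\theta|\le2\eta'$. Apply (15) and let $\eta'\downarrow0$.

If $\psi(v)=v$, the equations are linear:

$$\begin{aligned}\theta_1\sum\omega_i'+\theta_2\sum\omega_i'u_i&=\sum\omega_i'(\varepsilon_i+R_i)=o_p(1),\\\theta_1\sum\omega_i+\theta_2\Big(\hat u\sum\omega_i+\sum\omega_i'\Big)&=\sum\omega_i\varepsilon_i+O_p(h^2\log n).\end{aligned}$$

By (27), the determinant converges in law to minus the denominator in (16). This limit is almost surely nonzero, because $Z_0$ has no atoms and $W_0>0$. Cramer's rule and the continuous mapping theorem give (16).

*Part (ii).* Lemma 10(a) gives, uniformly on $[0,1]$,

$$\hat q(u)=\hat q(0)+u\big\{1+O_p(h+N^{-1/2})\big\},\qquad\hat q(0)=-\kappa|B(K)|h+o(h)+O_p(N^{-1/2}).\tag{28}$$

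*Case (a).* Put $b_n=N^{-1/2}$, so that $h=O(b_n)$ and $\hat q(u)=u+O_p(b_n)$. To apply Lemma 9, it remains to bound $1/|\hat q(u_i)|$.

Take $I=[0,2\ell]$ in Lemma 10(b). With probability tending to one, every observed $i\notin J$ has $\hat q(u_i)\ge\ell$. Uniformly for $i\in J$, (28) gives

$$\hat q(u_i)=u_i+\tilde q(0)+o_p(b_n),\qquad\tilde q(0)=O_p(b_n).$$

For $\eta\le1$, the conditional expected number of $i\in J$ with $|u_i+\tilde q(0)|\le\eta b_n$, given $\mathcal G$, is at most

$$C\frac{|J|}{E|J|}\,N\eta b_n\big(|\tilde q(0)|+b_n\big)=\eta\,O_p(1).$$

Hence $1/|\hat q(u_i)|=O_p(1/b_n)$ uniformly over observed $i$, and Lemma 9 applies.

*Case (b).* Here $h\sqrt N\to\infty$, and (28) gives

$$\hat q(u)=\big(u+|\kappa B(K)|h\big)(1+o_p(1))$$

uniformly. Apply Lemma 9 with $b_n=h$.

*Case (c).* Apply Lemma 11 with $H=K$ and $\nu_n=u^\circ\sim\kappa|B(K)|h$. Off $J$ we have $\omega_i=\omega_i^\circ(1+o_p(1))$ uniformly. Using $u/(u-u^\circ)=1+u^\circ/(u-u^\circ)$ in (19), we obtain

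$$E\sum_{i\notin J}|\omega_i^\circ|=O(1+h\log n),\qquad E\sum_{i\notin J}\omega_i^\circ u_i^l\to\int_0^1u^lK,$$

and

$$E\sum_{i\notin J}(\omega_i^\circ)^2=O\Big(\frac{h/\ell+\log n}N\Big)=o(h^2).$$

Also $\sum_J|\omega_i|=O_p(h\log n)$ and $\sum_J\omega_i^2=O_p(h^2)$. So (21) holds with $w=K$ and $\|\omega\|=O_p(h)$. A conditional variance bound gives

$$\sum_i\omega_iL_K(u_i)\xi_i=L_K(0)\sum_{i\in J}\omega_i\xi_i+o_p(h).$$

The bias is $O(h^2)=o(h)$. Lemma 11(b) therefore gives $\hat\theta_1/h\xrightarrow{\mathcal L}\kappa|B(K)|K_0Z_1/A$. ∎

**Proof of Corollary 4.** All three functions $w$ are even, so $L_w$ is constant and $B(w)>0$. The limit laws have no atoms. Hence the error in (7) has exact order $h^2+1/r_n$, and minimizing this over $h$ gives (i).

For (ii) we adapt the classical optimality argument for the Epanechnikov kernel [21]. Normalize $\int w=1$ and extend $w$ by zero, so that $B(w)=\int u^2w$ and $V(w)=\int w^2|u|^{-\gamma}$. The minimized error is a strictly increasing function of $V(w)B(w)^{(1+\gamma)/2}$. This quantity is unchanged by the dilation $w\mapsto tw(t\,\cdot)$.

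Let $w_{cc}=C(1-u^2)_+|u|^\gamma$. Dilate a competing $w$ so that $B(w)=B(w_{cc})$, and put $e=w-w_{cc}$. Then $\int e=\int u^2e=0$, and $e\ge0$ outside $[-1,1]$. Therefore

$$V(w)-V(w_{cc})=\int e^2|u|^{-\gamma}\,du+2C\int_{|u|>1}(u^2-1)e\,du\ge0.$$

Equality requires the original $w$ to be a dilate of $w_{cc}$. Since both have support $[-1,1]$, they would have to be equal. This is impossible, because neither $|u|^\gamma$ nor $\bar q_\gamma$ is constant. For the latter, symmetry and unimodality of $K$ give $\bar q_\gamma(1)>\bar q_\gamma(0)$. ∎

## References

[1] J. Fan and I. Gijbels, *Local Polynomial Modelling and Its Applications*, Chapman and Hall, 1996.

[2] J. Fan, T.-C. Hu, and Y. K. Truong, "Robust non-parametric function estimation," *Scandinavian Journal of Statistics*, vol. 21, pp. 433–446, 1994.

[3] J. Fan and J. Jiang, "Variable bandwidth and one-step local M-estimator," *Science in China A*, vol. 43, pp. 65–81, 2000.

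[4] E. Kong, O. Linton, and Y. Xia, "Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model," *Econometric Theory*, vol. 26, pp. 1529–1564, 2010.

[5] C. K. Chu and P. E. Cheng, "Nonparametric regression estimation with missing data," *Journal of Statistical Planning and Inference*, vol. 48, pp. 85–99, 1995.

[6] G. Boente, W. González-Manteiga, and A. Pérez-González, "Robust nonparametric estimation with missing data," *Journal of Statistical Planning and Inference*, vol. 139, pp. 571–592, 2009.

[7] F. Bravo, "Robust estimation and inference for general varying coefficient models with missing observations," *TEST*, vol. 29, 2020.

[8] S. Luo, C.-Y. Zhang, and F. Xu, "The local linear M-estimation with missing response data," *Journal of Applied Mathematics*, Article ID 398082, 2014.

[9] N. W. Hengartner and O. Linton, "Nonparametric regression estimation at design poles and zeros," *Canadian Journal of Statistics*, vol. 24, pp. 583–591, 1996.

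[10] P. Hall, J. S. Marron, M. H. Neumann, and D. M. Titterington, "Curve estimation when the design density is low," *The Annals of Statistics*, vol. 25, pp. 756–770, 1997.

[11] S. Gaïffas, "Convergence rates for pointwise curve estimation with a degenerate design," *Mathematical Methods of Statistics*, vol. 14, pp. 1–27, 2005.

[12] J. Dorn, "How much weak overlap can doubly robust t-statistics handle?" arXiv:2504.13273, version of September 2026.

[13] S. Khan and E. Tamer, "Irregular identification, support conditions, and inverse weight estimation," *Econometrica*, vol. 78, pp. 2021–2042, 2010.

[14] X. Ma and J. Wang, "Robust inference using inverse probability weighting," *Journal of the American Statistical Association*, vol. 115, pp. 1851–1860, 2020.

[15] K. Hirano, G. W. Imbens, and G. Ridder, "Efficient estimation of average treatment effects using the estimated propensity score," *Econometrica*, vol. 71, pp. 1161–1189, 2003.

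[16] P. Hall, R. C. L. Wolff, and Q. Yao, "Methods for estimating a conditional distribution function," *Journal of the American Statistical Association*, vol. 94, pp. 154–163, 1999.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd edition, Wiley, 1971.

[18] B. Muckenhoupt, "Weighted norm inequalities for the Hardy maximal function," *Transactions of the American Mathematical Society*, vol. 165, pp. 207–226, 1972.

[19] D. Pollard, *Empirical Processes: Theory and Applications*, Institute of Mathematical Statistics, 1990.

[20] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[21] V. A. Epanechnikov, "Non-parametric estimation of a multivariate probability density," *Theory of Probability and Its Applications*, vol. 14, pp. 153–158, 1969.
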